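# Rescaling the m–MAD Model: Sharp Bounds on Downside Risk Aversion for Recursions with Ordered Targets

Claude

*Autonomous unpublished manuscript*

The m–MAD model measures portfolio risk by $m$ downside deviations, each taken from a target determined by the earlier ones. It needs about $\alpha^{-1}\ln(1/\varepsilon)$ levels to charge every return a share $1-\varepsilon$ of its average deviation in the worst $\alpha$-tail. We study all models in which the distances of the targets below the mean are linear combinations of earlier deviations, do not decrease with the level, and give an objective consistent with second degree stochastic dominance on all integrable returns. In this class the least number of levels for the same task is

$$\Big(\frac{6}{\pi^2}+o(1)\Big)\,\ln\frac1\alpha\;\ln\frac{\ln(1/\alpha)}{\varepsilon}$$

as $\alpha\to0$, uniformly for $\varepsilon$ bounded away from 1. The bound is attained by explicit coherent models with linear programming formulations. The supremum of the sum of the trade-off coefficients in the class is $2^{m-1}$, against $m$ for m–MAD. Moreover, the risk term of any $M$-level m–MAD model can be reproduced with $(6/\pi^2+o(1))\ln M\ln\ln M$ levels, with a relative error that tends to zero uniformly over all returns.

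**Keywords:** Portfolio Optimization, Downside Risk, Stochastic Dominance, Lower Bounds

## 1. INTRODUCTION

Mean–risk analysis, introduced by Markowitz [7], ranks portfolios by the expected return less a charge for risk. Konno and Yamazaki [4] based this charge on the mean absolute deviation and so obtained a linear program (LP). Ogryczak and Ruszczyński [9] showed that the resulting ranking agrees with second degree stochastic dominance (SSD) when the semideviation has a trade-off coefficient of at most 1.

Such a charge reacts weakly to rare large losses. Michalowski and Ogryczak [8] therefore proposed the m–MAD model, which lowers the target by the semideviation, charges the shortfall below the new target, and continues for $m$ levels. They proved SSD consistency for nonincreasing positive trade-offs bounded by 1. Krzemienowski and Ogryczak [6] carried the idea over to other LP computable measures. Fischer [3] studied a similar recursion for one-sided moments. Righi [11] considered adding to a general risk measure the downside deviation from its value, again with a weight of at most 1.

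The closing discussion of [8] raises the possibility of scaling the distance to the next target by a factor $v$. It asserts that SSD consistency requires $v\le1$, and judges the modification not worth its complications. We show that factors above 1 are compatible with SSD and that they reduce the number of levels exponentially.

We also find the limit of this improvement. Our lower bounds cover every SSD consistent model whose targets are ordered and whose distances from the mean depend linearly on earlier deviations. The coefficients may be arbitrary real numbers. The main structural result is that each such model is matched or surpassed, in its guaranteed charge for every tail at once, by a member of one explicit family. The constants $2^{m-1}$ and $6/\pi^2$ follow from the analysis of that family.

Two ingredients have counterparts elsewhere. The m–MAD recursion is gradient descent with unit steps on half the target semivariance, and it is known that long steps can accelerate gradient descent [1]. Here, however, the result must remain monotone in the distribution. Sign conditions on the resolvent of a triangular matrix, which we use in Section 4, are familiar from Kraaijevanger's theory of contractive Runge–Kutta methods [5]. No result of [1] or [5] is needed in the proofs.

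Section 2 defines the class of models, and Section 3 gives the construction. Section 4 proves that the construction is extremal. Section 5 determines the number of levels, and Section 6 comments on the scope of the results.

## 2. THE m–MAD MODEL AND ITS SCALED VERSIONS

A *return* is an integrable random variable $R$. We denote its mean by $\mu=\mu(R)$ and write $x_+=\max\{x,0\}$. The relation $R'\succeq_{SSD}R''$ means that $E\{(\eta-R')_+\}\le E\{(\eta-R'')_+\}$ for all real $\eta$. It implies $\mu(R')\ge\mu(R'')$. The *shortfall function*

$$g_R(b)=E\{(\mu-b-R)_+\}$$

is convex, nonnegative and nonincreasing.

A *scaled model* with $m$ levels is given by real coefficients $\lambda_i$ ($1\le i\le m$) and $v_{ik}$ ($1\le k<i\le m$). Its breakpoints $b_i$, deviations $\delta_i$ and risk term $\varrho$ are

$$b_i=\sum_{k<i}v_{ik}\delta_k,\qquad \delta_i=g_R(b_i),\qquad \varrho(R)=\sum_{i=1}^m\lambda_i\delta_i. \tag{1}$$

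Thus $\delta_i$ is the expected shortfall below the target $\mu-b_i$. As part of the definition we require that later levels concern larger losses:

$$0=b_1\le b_2\le\dots\le b_m\quad\text{for every return }R. \tag{2}$$

The risk term is positively homogeneous and unaffected by shifts of $R$. The model is *consistent* if $R'\succeq_{SSD}R''$ always implies $\mu(R')-\varrho(R')\ge\mu(R'')-\varrho(R'')$.

By the m–MAD model we mean the case in which all $v_{ik}=1$ and

$$1\ge\lambda_1\ge\dots\ge\lambda_m>0. \tag{3}$$

It is consistent by [8].

To measure how far into the tail a model reaches, we use the deviation associated with conditional value-at-risk [10, 12]:

$$\Delta_p(R)=\mu(R)-\frac1p\int_0^pF_R^{-1}(u)\,du,\qquad 0<p\le1,$$

where $F_R^{-1}$ is the quantile function. For $0<p<1$, let $Z_p$ equal $-1$ with probability $p$ and $p/(1-p)$ otherwise. Then $\mu(Z_p)=0$, $\Delta_p(Z_p)=1$, and

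$$g_{Z_p}(b)=p(1-b)_+\quad\text{for } b\ge0. \tag{4}$$

We call $d(p)=\varrho(Z_p)$ the *profile* of the model. A standard conditioning argument explains its role.

**PROPOSITION 1:** For a consistent scaled model and $0<p<1$, we have $d(p)\le1$. Moreover, $d(p)$ is the largest number $c$ such that $\varrho(R)\ge c\,\Delta_p(R)$ for all returns $R$.

PROOF: The return $Z_p$ dominates the constant $-1$, whose risk is zero. Hence $d(p)\le1$.

Averaging $F_R^{-1}$ separately over $(0,p)$ and $(p,1)$ gives the quantile function of $\mu+\Delta_p(R)Z_p$. This return has the same mean as $R$ and dominates it by Jensen's inequality. Thus $\varrho(R)\ge d(p)\Delta_p(R)$, with equality for $R=Z_p$. ■

For $\alpha,\varepsilon\in(0,1)$, let $m(\alpha,\varepsilon)$ be the least number of levels of a consistent scaled model such that

$$\varrho(R)\ge(1-\varepsilon)\,\Delta_\alpha(R)\quad\text{for all returns }R. \tag{5}$$

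By Proposition 1, condition (5) is equivalent to $d(\alpha)\ge1-\varepsilon$.

In the m–MAD model $\delta_i(Z_p)=p(1-p)^{i-1}$. Hence $d(p)\le1-(1-p)^m$, with equality for unit trade-offs. For small $\alpha$, that model therefore needs about $\alpha^{-1}\ln(1/\varepsilon)$ levels to satisfy (5).

## 3. THE LADDER MODEL

The shortfall below a target can be given a large weight if returns are known to fall below that target only rarely. Proposition 1 supplies such knowledge for all distributions at once, provided that the target is moved somewhat further from the mean than the risk charged so far. We apply this observation at every level.

Fix numbers $1=p_1\ge p_2\ge\dots\ge p_m>0$. Let $f_0(p)=0$ for $0<p<1$ and $f_0(1)=1$. For $j=1,\dots,m$ define

$$\theta_j=f_{j-1}(p_j),\qquad f_j(p)=f_{j-1}(p)+\frac p{p_j}\big(\theta_j-f_{j-1}(p)\big)_+\quad(0<p\le1). \tag{6}$$

In particular $f_1(p)=p$. If $f_{j-1}$ is nondecreasing, then $f_j=f_{j-1}$ on $[p_j,1]$, while

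$$\theta_j-f_j(p)=\Big(1-\frac p{p_j}\Big)\big(\theta_j-f_{j-1}(p)\big)\quad\text{for }p\le p_j. \tag{7}$$

Both factors on the right are nonnegative and nonincreasing in $p$. By induction, every $f_j$ is nondecreasing and $f_j(1)=1$. It also follows that $\theta_j=f_m(p_j)$, so $1=\theta_1\ge\dots\ge\theta_m>0$.

The *ladder model* for $p_1,\dots,p_m$ has the coefficients

$$\lambda_j=\theta_j/p_j,\qquad v_{jk}=\lambda_k/\theta_j .$$

Write $\varrho_j=\sum_{k\le j}\lambda_k\delta_k$ and $U_j=\mu-\varrho_j$, so that $U_0=\mu$. Then $b_j=\varrho_{j-1}/\theta_j$, and (2) holds. The recursion can be restated as

$$U_j(R)=\psi_j^R\big(U_{j-1}(R)\big),\qquad \psi_j^R(u)=u-\frac1{p_j}E\big\{\big(u-(1-\theta_j)\mu-\theta_jR\big)_+\big\}. \tag{8}$$

If all $p_j=1$, we recover m–MAD with unit trade-offs.

**THEOREM 2:** For $j=1,\dots,m$, the risk term $\varrho_j$ has the profile $f_j$, and $U_j$ is concave. If $R'\succeq_{SSD}R''$, then $U_j(R')\ge U_j(R'')$. This inequality is strict whenever $U_{j-1}(R')>U_{j-1}(R'')$.

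PROOF: By (4),

$$\varrho_j(Z_p)=\varrho_{j-1}(Z_p)+\frac p{p_j}\big(\theta_j-\varrho_{j-1}(Z_p)\big)_+,$$

which is the recursion (6). This identifies the profiles.

We prove the other claims by induction. Suppose that $U_{j-1}$ is concave and SSD monotone, as is $U_0$.

We first note that $b_j\ge\Delta_{p_j}(R)$. If $p_j=1$, the right side is zero. If $p_j<1$, Proposition 1 applied to $\varrho_{j-1}$ gives $\varrho_{j-1}\ge\theta_j\Delta_{p_j}$, which is the same inequality.

It follows that $P\{R<\mu-b_j\}<p_j$. Otherwise $F_R^{-1}$ would be below $\mu-b_j$ throughout $(0,p_j)$, and we would have $\Delta_{p_j}(R)>b_j$. The function $\psi_j^R$ is concave, and its left derivative at $U_{j-1}(R)$ is $1-P\{R<\mu-b_j\}/p_j>0$. Therefore

$$\psi_j^R\ \text{ is strictly increasing on }\ (-\infty,U_{j-1}(R)]. \tag{9}$$

Let $R'\succeq_{SSD}R''$. Since $\mu(R')\ge\mu(R'')$ and $0<\theta_j\le1$, we have $\psi_j^{R'}\ge\psi_j^{R''}$ everywhere. By (9),

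$$U_j(R')\ge\psi_j^{R'}\big(U_{j-1}(R'')\big)\ge\psi_j^{R''}\big(U_{j-1}(R'')\big)=U_j(R'').$$

The first inequality is strict if $U_{j-1}(R')>U_{j-1}(R'')$.

Finally, (9) gives $U_j(R)=\max\{\psi_j^R(u):u\le U_{j-1}(R)\}$. The objective is jointly concave in $(R,u)$, and the constraint defines a convex set. Hence $U_j$ is concave. ■

Thus $-U_j$ is a coherent risk measure in the sense of [2]. The efficiency guarantee of [8] also carries over: a portfolio maximizing $U_m$ can be SSD dominated only by one with the same mean and the same $m$ deviations.

Any convex combination $\sum_{j=0}^m a_jU_j$ is again the objective of a consistent scaled model with the same breakpoints. We call it a *mixed ladder model*. Let $Q$ be a polyhedral set of portfolios, and let the linear function $y_t(\mathbf x)$ give the return of $\mathbf x$ in the $t$-th of $T$ equally likely scenarios. The mixed ladder model is then the following LP, with $j=1,\dots,m$ and $t=1,\dots,T$:

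$$\begin{aligned}
\max\ &\sum_{j=0}^m a_jz_j\quad\text{subject to}\quad \mathbf x\in Q,\\
&z_0=\frac1T\sum_{t}y_t(\mathbf x),\qquad z_j=z_{j-1}-\frac1{Tp_j}\sum_t\xi_{tj},\\
&\xi_{tj}\ge z_{j-1}-(1-\theta_j)z_0-\theta_jy_t(\mathbf x),\qquad \xi_{tj}\ge0 .
\end{aligned}$$

Indeed, the constraints give $z_j\le\psi_j(z_{j-1})$. By (9) and induction, $z_j\le U_j$, and equality holds for all $j$ when the $\xi_{tj}$ are successively given their least values. Like the LP for m–MAD, this one has $mT$ deviational variables.

Two small cases are instructive. For any $v>1$, the choice $(p_1,p_2)=(1,1/v)$ shows that

$$\mu-\delta_1-E\{(\mu-v\delta_1-R)_+\}$$

is SSD consistent. The restriction $v\le1$ stated in [8, Section 5] is therefore unnecessary. The choice $(p_1,p_2,p_3)=(1,\frac12,\frac14)$ gives

$$\varrho=\delta_1+\delta_2+\tfrac32\delta_3,\qquad b_2=2\delta_1,\qquad b_3=\tfrac83(\delta_1+\delta_2).$$

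This model is consistent although its last trade-off exceeds 1.

## 4. SCALED MODELS AND STOCHASTIC DOMINANCE

We now show that no consistent scaled model has a better profile than the ladder models. The proof perturbs the shortfall function. Call $g:[0,\infty)\to[0,\infty)$ *admissible* if it is convex, nonincreasing, and Lipschitz with a constant less than 1.

**PROPOSITION 3:** For a consistent scaled model, the recursion (1) is well defined with any admissible $g$ in place of $g_R$, and its breakpoints satisfy (2). Its value $\varrho[g]$ satisfies $\varrho[g]\le\varrho[\tilde g]$ whenever $g\le\tilde g$ are admissible.

PROOF: Choose $\kappa<1$ larger than both Lipschitz constants. For small $\eta>0$ put

$$g_\eta(b)=\begin{cases}(g(b)-\eta b)_+,&b\ge0,\\ \max\{g(0)-\kappa b,\,-b\},&b<0,\end{cases}$$

and define $\tilde g_\eta$ in the same way. The function $g_\eta$ is convex, vanishes for large $b$, and equals $-b$ for large negative $b$. It is therefore the shortfall function of a bounded return $R$ with mean zero, the law of $-R$ being the second derivative of $g_\eta$. Likewise $\tilde g_\eta=g_{\tilde R}$.

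Since $g_\eta\le\tilde g_\eta$, we have $R\succeq_{SSD}\tilde R$, and hence $\varrho(R)\le\varrho(\tilde R)$. As $\eta\to0$, the functions converge to $g$ and $\tilde g$ uniformly on bounded subsets of $[0,\infty)$. By induction on $i$, all breakpoints and deviations converge, and the inequalities pass to the limit. ■

If $b_{i+1}-b_i$ is the zero linear form in $\delta_1,\dots,\delta_i$, then $\delta_{i+1}=\delta_i$. Level $i+1$ can then be removed by substitution, without changing $\varrho$ or the set of targets. A model is *reduced* if no such removal is possible.

We write $b_i(p)$ and $\delta_i(p)$ for the quantities (1) at $R=Z_p$. They are continuous in $p$ and tend to zero as $p\to0$. Let $V_j$ be the strictly lower triangular $j\times j$ matrix with entries $v_{ik}$.

**PROPOSITION 4:** In a reduced consistent scaled model, let $0<q<1$ and $b_j(q)<1$. Then the row vector

$$A=(\lambda_1,\dots,\lambda_j)(I+qV_j)^{-1}$$

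is nonnegative, and its last entry is $\lambda_j$.

PROOF: The last column of $V_j$ is zero, which gives $A_j=\lambda_j$.

For $\eta>0$ consider the admissible function

$$g(b)=q\eta\ln\big(1+e^{(1-b)/\eta}\big).$$

It satisfies $g>0$, $-q<g'<0$ and $g''>0$. Thus $g+\tau\chi$ is admissible for any smooth $\chi$ of bounded support and all sufficiently small $|\tau|$.

*The breakpoints of $g$ are distinct.* Suppose instead that $b_1<\dots<b_i=b_{i+1}$. Let $k\le i$ be the largest index for which $\delta_k$ has a nonzero coefficient in $b_{i+1}-b_i$. Choose $\chi$ equal to 1 at $b_k$ and to 0 at $b_1,\dots,b_{k-1}$. Adding $\tau\chi$ to $g$ leaves $\delta_1,\dots,\delta_{k-1}$ unchanged and adds $\tau$ to $\delta_k$. For one sign of $\tau$ we obtain $b_{i+1}<b_i$, contrary to Proposition 3.

*Levels after the $j$-th can be frozen.* Choose $c$ with $g(b_{j+1})<c<g(b_j)$, or $c=0$ if $j=m$. Fix $k\le j$, and take $\chi\ge0$ equal to 1 near $b_k$ and to 0 near the other breakpoints. For small $|\tau|$, the function

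$$g_\tau=\max\{g+\tau\chi,\,c\}$$

is admissible and nondecreasing in $\tau$. Its first $j$ deviations are those of $g+\tau\chi$. If $j<m$, it equals $c$ from its $(j+1)$-st breakpoint onward, so by (2) all its later deviations equal $c$.

Let $W$ be the diagonal matrix with entries $-g'(b_i)$, $i\le j$, and let $\mathbf e_k$ be the $k$-th unit vector. Differentiating (1) at $\tau=0$ shows that the derivatives of the first $j$ deviations solve $(I+WV_j)\dot{\boldsymbol\delta}=\mathbf e_k$. Proposition 3 now gives

$$0\le\frac{d}{d\tau}\varrho[g_\tau]\Big|_{\tau=0}=(\lambda_1,\dots,\lambda_j)(I+WV_j)^{-1}\mathbf e_k .$$

As $\eta\to0$, the function $g$ tends uniformly to $q(1-b)_+$. Hence $b_i\to b_i(q)<1$ for $i\le j$, and $W\to qI$. In the limit, $A_k\ge0$. ■

**THEOREM 5:** For every consistent scaled model with $m$ levels and profile $d$, there is a ladder model with at most $m$ levels whose profile is at least $d$ throughout $(0,1)$.

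PROOF: We may assume that the model is reduced. Proposition 4 with small $q$ shows that all $\lambda_j\ge0$. Put $d_j(p)=\sum_{i\le j}\lambda_i\delta_i(p)$. By Proposition 1, $d_j\le d\le1$.

Define

$$S_j=\{p\in(0,1):b_j(p)<1\},\qquad p_j=\sup S_j .$$

The sets $S_j$ are open and nonempty, and they decrease with $j$ by (2). Hence $1=p_1\ge\dots\ge p_m>0$. Let $f_j$ and $\theta_j$ be given by (6) for this sequence.

Take $p<q$ in $S_j$, and let $\boldsymbol\delta(p)$ be the column of the first $j$ deviations. By (2) and (4), $(I+pV_j)\boldsymbol\delta(p)=p\mathbf 1$, and similarly for $q$. Consequently

$$(I+qV_j)\big(\boldsymbol\delta(q)-\boldsymbol\delta(p)\big)=\Big(\frac qp-1\Big)\boldsymbol\delta(p).$$

Multiply on the left by the vector $A$ of Proposition 4. All terms on the right are nonnegative, and keeping only the last one gives

$$d_j(q)-d_j(p)\ge\Big(\frac qp-1\Big)\lambda_j\delta_j(p)=\Big(\frac qp-1\Big)\big(d_j(p)-d_{j-1}(p)\big).$$

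Equivalently,

$$d_j(p)\le\frac pq\,d_j(q)+\Big(1-\frac pq\Big)d_{j-1}(p). \tag{10}$$

We prove $d_j\le f_j$ on $(0,1)$ by induction, starting from $d_0=f_0=0$. If $p\notin S_j$, then $d_j(p)=d_{j-1}(p)\le f_{j-1}(p)\le f_j(p)$.

If $p\in S_j$, then $p<p_j$, and we let $q$ tend to $p_j$ within $S_j$. When $p_j=1$, we have $d_j(q)\le1=\theta_j$. When $p_j<1$, continuity gives $b_j(p_j)=1$, so

$$d_j(q)\to d_j(p_j)=d_{j-1}(p_j)\le f_{j-1}(p_j)=\theta_j.$$

In both cases (10) yields

$$d_j(p)\le\frac p{p_j}\theta_j+\Big(1-\frac p{p_j}\Big)f_{j-1}(p)\le f_j(p).\qquad\blacksquare$$

Since $\delta_i(p)/p\to1$, the sum $\sum_i\lambda_i$ equals $\lim_{p\to0}d(p)/p$. It is the charge per unit of expected loss on very rare events.

**COROLLARY:**

(i) The supremum of $\sum_i\lambda_i$ over consistent scaled models with $m$ levels is $2^{m-1}$.

(ii) Suppose that the targets $\mu-b_i$ of a consistent scaled model never fall below the essential infimum of $R$. Then $d(p)\le1-(1-p)^m$ and $\sum_i\lambda_i\le m$. Both bounds are attained by m–MAD with unit trade-offs.

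PROOF: (i) By Theorem 5 it suffices to consider ladder models. Put $\Lambda_j=\lambda_1+\dots+\lambda_j$, so that $\Lambda_1=1$. For $j\ge1$, (6) gives $f_j(p)\le\Lambda_jp$, and $f_j(p)/p\to\Lambda_j$ as $p\to0$. Thus for $j\ge2$,

$$\lambda_j=f_{j-1}(p_j)/p_j\le\Lambda_{j-1},$$

and equality is approached as $p_j\to0$. Each new level can therefore at most double the sum, and can come arbitrarily close to doing so.

(ii) Reduce the model. The hypothesis gives $b_j(p)\le1$ for all $p$ and $j$, so $\delta_j(p)=p(1-b_j(p))$. Each $b_j(p)$ is then a polynomial vanishing at 0, and it equals 1 at only finitely many points. Hence all $p_j=1$ in the proof of Theorem 5, and (7) gives $f_j(p)=1-(1-p)^j$. ■

Part (ii) shows that any gain over m–MAD requires targets that sometimes pass the worst outcome.

## 5. THE NUMBER OF LEVELS

Let $f=f_m$ belong to a ladder model. For $0<p<1$, let $j$ be the number of indices with $p_k>p$. Then $f(p)=f_j(p)$, and repeated use of (7) gives

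$$f(p)=\sum_{k=1}^jf(p_k)\,\frac p{p_k}\prod_{k<i\le j}\Big(1-\frac p{p_i}\Big). \tag{11}$$

The weights multiplying the values $f(p_k)$ sum to $1-\Pi(p)$, where

$$\Pi(p)=\prod_{i:\,p_i>p}\Big(1-\frac p{p_i}\Big).$$

The constant in our bounds comes from the decreasing function

$$\varphi(x)=-\ln(1-e^{-x})=\sum_{r\ge1}\frac{e^{-rx}}r,\qquad\int_0^\infty\varphi(x)\,dx=\frac{\pi^2}6 .$$

For $0<s\le1$ and an integer $N\ge1$, the *geometric ladder* consists of $n=\lceil1/s\rceil$ levels with $p_j=1$, followed by the $N$ values $e^{-s},e^{-2s},\dots,e^{-Ns}$.

**PROPOSITION 6:** The geometric ladder satisfies

$$f(e^{-Ns})\ge1-N\omega,\qquad\text{where }\ \omega=\frac{e^2}s\exp\Big(-\frac{\pi^2}{6s}\Big).$$

PROOF: The series for $\varphi$ shows that $\int_x^\infty\varphi\le\varphi(x)$. Hence, for $1\le r\le N$,

$$-\ln\Pi(e^{-rs})=\sum_{k=1}^{r-1}\varphi(ks)+n\varphi(rs)\ge\frac1s\int_s^\infty\varphi(x)\,dx .$$

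Since $\varphi(x)\le\ln(1/x)+x$, we have $s^{-1}\int_0^s\varphi\le\ln(1/s)+2$. It follows that $\Pi(e^{-rs})\le\omega$. By (11) and the monotonicity of $f$,

$$f(e^{-rs})\ge\big(1-\Pi(e^{-rs})\big)f(e^{-(r-1)s})\ge f(e^{-(r-1)s})-\omega .$$

Summing over $r$ and using $f(1)=1$ completes the proof. ■

For example, $s=1/8$ and $N=56$ give $e^{-Ns}<0.001$ and $N\omega<0.007$. Thus 64 levels suffice for (5) with $\alpha=0.001$ and $\varepsilon=0.01$. The m–MAD model needs 4603 levels.

**THEOREM 7:** Fix $\varepsilon_0\in(0,1)$. As $\alpha\to0$, uniformly in $0<\varepsilon\le\varepsilon_0$, the least number of levels of a consistent scaled model satisfying (5) is

$$m(\alpha,\varepsilon)=\Big(\frac6{\pi^2}+o(1)\Big)\ln\frac1\alpha\;\ln\frac{\ln(1/\alpha)}\varepsilon .$$

Geometric ladders attain this asymptotic value with all scaling factors $1/\theta_j$ at most $1/(1-\varepsilon)$.

PROOF: Put $\ell=\ln(1/\alpha)$ and $K=\ln(\ell/\varepsilon)$. Note that $K\ge\ln\ell\to\infty$.

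*Upper bound.* Define $s$ by $\pi^2/(6s)=K+3\ln K$, and let $N=\lceil\ell/s\rceil$. For large $\ell$ we have $1\le1/s\le K$ and $N\le2\ell K$, so

$$N\omega\le2e^2\ell K^2e^{-K}K^{-3}=2e^2\varepsilon/K\le\varepsilon .$$

Proposition 6 gives $f(\alpha)\ge f(e^{-Ns})=\theta_m\ge1-\varepsilon$. The number of levels is $n+N\le(\ell+1)/s+2=(6/\pi^2+o(1))\ell K$.

*Lower bound.* Fix $0<\gamma<1/2$. By Theorem 5, it suffices to exclude a ladder model with

$$f(\alpha)\ge1-\varepsilon,\qquad m\le(1-2\gamma)\frac6{\pi^2}\ell K$$

once $\ell$ exceeds a bound depending only on $\gamma$ and $\varepsilon_0$. Suppose that such a model exists.

With $u_i=\ln(1/p_i)$ we have $-\ln\Pi(e^{-u})=\sum_{u_i<u}\varphi(u-u_i)$. Therefore

$$\int_0^\ell-\ln\Pi(e^{-u})\,du\le\frac{\pi^2}6m\le(1-2\gamma)\ell K .$$

The integrand is nonnegative, so it is at most $(1-\gamma)K$ on a set $B\subseteq(0,\ell]$ of measure at least $\gamma\ell$. In other words,

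$$\Pi(e^{-u})\ge(\varepsilon/\ell)^{1-\gamma}\quad\text{for }u\in B. \tag{12}$$

For $u\in B$, (11) also gives $1-\varepsilon\le f(e^{-u})\le1-\Pi(e^{-u})$. Hence $(\varepsilon/\ell)^{1-\gamma}\le\varepsilon$, which means $K\le\gamma^{-1}\ln\ell$. Consequently the number

$$w=\ln\frac{2m}{1-\varepsilon_0}$$

is $O(\ln\ell)$, with a constant depending only on $\gamma$ and $\varepsilon_0$.

Take $w\le u\le\ell$ and $p=e^{-u}$. Let $\Pi'$ be the product of the factors $1-p/p_i$ over the indices with $p<p_i\le e^wp$. Then $\Pi'\ge\Pi(p)$. In (11) these indices have total weight $1-\Pi'$, and for them $f(p_i)\le f(e^wp)$. Each remaining index has weight at most $e^{-w}\Pi'$. Thus

$$f(p)\le(1-\Pi')f(e^wp)+me^{-w}\Pi' .$$

Since $f(e^wp)\ge f(\alpha)\ge1-\varepsilon_0$ and $me^{-w}=(1-\varepsilon_0)/2$, we obtain

$$f(e^{w-u})-f(e^{-u})\ge\frac{1-\varepsilon_0}2\,\Pi(e^{-u}).$$

Integrate this over $w\le u\le\ell$. The left side becomes

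$$\int_0^wf(e^{-u})\,du-\int_{\ell-w}^\ell f(e^{-u})\,du\le w\varepsilon .$$

By (12), the right side is at least $\frac12(1-\varepsilon_0)(\gamma\ell-w)\,\varepsilon\,\ell^{\gamma-1}$. Hence

$$w\ge\tfrac12(1-\varepsilon_0)(\gamma\ell-w)\,\ell^{\gamma-1}.$$

For large $\ell$ this contradicts $w=O(\ln\ell)$. ■

Condition (5) bounds the risk term only from below. The next result is two-sided: a geometric ladder can replace a given long m–MAD model, whatever its trade-offs.

**THEOREM 8:** Let $\bar\varrho$ be the risk term of an m–MAD model with $M$ levels and trade-offs satisfying (3). For large $M$ there is a mixed ladder model with $(6/\pi^2+o(1))\ln M\ln\ln M$ levels such that

$$|\varrho(R)-\bar\varrho(R)|\le\frac C{\ln\ln M}\,\bar\varrho(R)\quad\text{for all returns }R.$$

Here $C$ is an absolute constant, and the $o(1)$ term depends only on $M$.

Conversely, suppose that all $M$ trade-offs equal 1, and fix $c\in(0,1]$. Then every consistent scaled model with $\varrho\ge c\bar\varrho$ has at least $(6/\pi^2-o(1))\ln M\ln\ln M$ levels.

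PROOF: For the converse, note that $d(1/M)\ge c\,(1-(1-1/M)^M)\ge c\,(1-1/e)$, and apply Theorem 7.

For the construction, take the geometric ladder from the proof of Theorem 7 with $\alpha=1/M$ and $\varepsilon=1/\ln\ln M$. It has the stated number of levels, $s=O(1/\ln\ln M)$, and all $\theta_j\ge1-\varepsilon$.

Put $h_j=1/p_j$ and $H_j=h_1+\dots+h_j$, so that $H_m\ge M$. For $j=n+r>n$, comparison with an integral gives $H_{j-1}\ge e^{(r-1)s}/s$. Hence $h_j\le3sH_{j-1}$ and $1\le sH_{j-1}$, and so

$$H_j+1\le(1+4s)H_{j-1}\quad\text{for }j>n. \tag{13}$$

Fix $R$ and write $g=g_R$. Let $\bar\delta_1\ge\bar\delta_2\ge\dots$ be the m–MAD deviations, continued indefinitely. Let $D$ be the piecewise linear function with $D(0)=0$ and slope $\bar\delta_i$ on $(i-1,i)$. It is concave and nondecreasing, and $g(D(i))=\bar\delta_{i+1}$ for integers $i\ge0$. Its right derivative therefore satisfies

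$$D'(x+1)\le g(D(x))\le D'(x)\quad\text{for }x\ge0. \tag{14}$$

For $j\le n$ we have $\varrho_j=D(j)$. We now compare $\varrho_j$ with $D(H_j)$ for $j>n$.

*Lower estimate.* Put $\beta_j=\varrho_j/\theta_j=b_j+h_jg(b_j)$, and note that $b_j\ge\beta_{j-1}$. We claim that

$$\beta_j\ge\frac{D(H_j+1)}{1+4s}\quad\text{for }j\ge n. \tag{15}$$

For $j=n$ this follows from concavity and $n\ge1/s$. Let $j>n$. If $b_j\ge D(H_{j-1})$, then (15) follows from $\beta_j\ge b_j$, concavity and (13). Otherwise (14) gives

$$h_jg(b_j)\ge h_jD'(H_{j-1}+1)\ge D(H_j+1)-D(H_{j-1}+1),$$

and (15) follows from the same claim for $j-1$.

*Upper estimate.* By (8) and (9), every $\zeta\ge\varrho_{j-1}$ satisfies

$$\varrho_j\le\zeta+\theta_jh_jg(\zeta/\theta_j)\le\zeta+h_jg(\zeta). \tag{16}$$

Define $\zeta_j=D(n)+\sum_{k=n+1}^jh_kD'(H_{k-1})$. Concavity gives $\zeta_j\ge D(H_j)$, and then (14) gives $g(\zeta_j)\le D'(H_j)$. Starting from $\varrho_n=\zeta_n$, induction with (16) shows that $\varrho_j\le\zeta_j$.

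For $k>n$ we have $h_k=e^sh_{k-1}$, so $h_kD'(H_{k-1})\le e^s\big(D(H_{k-1})-D(H_{k-2})\big)$. Also $\bar\delta_n\le D(n)/n\le sD(n)$. Summation yields

$$\varrho_j\le\bar\delta_n+e^sD(H_j)\le(1+3s)D(H_j). \tag{17}$$

*Mixing the levels.* For $1\le i\le M$, let $j(i)$ be the first index with $H_{j(i)}\ge i$. If $i\le n$, then $\varrho_{j(i)}=D(i)$. Otherwise (13) and concavity give $D(i)\le D(H_{j(i)})\le(1+4s)D(i)$. Together with (15) and (17), this shows in all cases that

$$\frac{1-\varepsilon}{1+4s}\,D(i)\le\varrho_{j(i)}\le(1+4s)^2D(i).$$

Let $\bar\lambda_1,\dots,\bar\lambda_M$ be the given trade-offs and $\bar\lambda_{M+1}=0$. As in [8], summation by parts gives $\bar\varrho=\sum_ia_iD(i)$, where $a_i=\bar\lambda_i-\bar\lambda_{i+1}\ge0$ and $\sum_ia_i\le1$. The mixed ladder model with $\varrho=\sum_ia_i\varrho_{j(i)}$ has the required accuracy. ■

## 6. DISCUSSION

Among consistent scaled models whose targets never pass the worst outcome, m–MAD with unit trade-offs has the best possible profile. An arbitrarily small fixed allowance beyond that outcome changes the picture. In a geometric ladder each breakpoint exceeds the accumulated risk by a factor of at most $1/(1-\varepsilon)$. For fixed $\varepsilon$, this lowers the number of levels from order $1/\alpha$ to order $\ln(1/\alpha)\ln\ln(1/\alpha)$.

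The iterated logarithm is the cost of SSD consistency. To see this, let $M=2^m-1$ and drop the consistency requirement. Take $b_{j+1}=b_j+2^{j-1}g_R(b_j)$ and $\varrho=b_{m+1}$. The map $b\mapsto b+g_R(b)$ is nondecreasing, and its $h$-th iterate is at most $b+hg_R(b)$. In the notation of the last proof, this gives $b_{j+1}\ge D(2^j-1)$, and hence

$$D(M)\le\varrho\le\sum_{j=1}^m2^{j-1}\bar\delta_{2^{j-1}}\le2D(M).$$

So $\log_2(M+1)$ levels approximate the $M$-level model with unit trade-offs within a factor of 2. By Theorem 8, a consistent scaled model needs order $\ln M\ln\ln M$ levels for any fixed factor.

The lower bounds count levels of an explicit recursion and do not concern the size of arbitrary linear programs. In particular, $\Delta_\alpha$ itself has a small LP formulation when its target is treated as a decision variable [12]. The bounds also assume consistency on all integrable returns, and fewer levels may suffice for a restricted family of distributions. Finally, our proof relies on the ordering condition (2), which allows the later levels to be frozen in Proposition 4. We do not know whether models whose targets can cross one another need fewer levels.
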